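# A SHORTER ANALYSIS OF LEARNING TO CONTROL ON THE FLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The manuscript *Learning to Control on the Fly* uses ellipsoid updates to tune the feedback gain of a linear system with unknown transition matrix, known input matrix, observed state and bounded noise. This note gives a short, self-contained proof of its guarantees, with the algorithm unchanged. Suppose that the gain has $d\ge 2$ entries, and that the gains achieving a prescribed contraction rate form a set of volume radius $r>0$ inside a known ball of radius $R$. Then every run has at most $2d^2\ln(R/r)$ updates. The regret over $T$ steps is $O(1+\epsilon^2T)$, where $\epsilon$ is the noise bound. Neither proof quotes a theorem about ellipsoids or requires the gain to reach the target set. We show separately that it does reach this set almost surely when $\epsilon>0$ and the noise is i.i.d. with support equal to the ball of radius $\epsilon$.

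## 1 INTRODUCTION

*Simplify, simplify.* - Henry David Thoreau

Optimal control starts from a model, and much of online control starts from a stabilizing policy. The controller of Anonymous (n.d.), which we call *the source*, starts without the transition matrix and without such a policy. It keeps its gain while the state contracts up to the noise level, and takes an ellipsoid step when the contraction fails. The main theorem of the source, its Theorem 3.2, bounds the number of these steps. Its Theorem 3.3 deduces a regret bound.

The source imports the theorem on the smallest ellipsoid covering a half-ellipsoid. It then proves a separation theorem through a chain of normalized inequalities and obtains the count by contradiction. For the regret, it divides a run taken to be the worst into three phases. We replace this analysis with one Cauchy–Schwarz inequality, one affine recursion and one scalar recursion.

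**Related Work:**

The closest work is the source, and we know of no other proof of its theorems. Correcting a controller finitely many times in response to violated inequalities goes back to Yakubovich (1969). Ho & Doyle (2020) derive stability of a different controller from a bound on the number of non-contracting transitions, and our regret proof follows the same principle. Ho et al. (2021) develop a general theory of mistake bounds in control. Charging a fixed factor to each exceptional step is familiar from switched systems (Hespanha & Morse, 1999).

Our count is still a volume argument, and its geometric ingredients are classical. The moving coordinates come from the space-dilation view of Shor (1977). Identity (8) is a form of the textbook half-ball calculation (Bertsimas & Tsitsiklis, 1997, Chapter 8), and the volume factor $e^{-1/(2d)}$ appears in Grötschel et al. (1988). The elementary account of Saxena (2017) gives $e^{-1/(2(d+1))}$, which falls just short of the source's constant. Yang et al. (2009) use ellipsoids for online learning. We prove all the geometry that we use.

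**Major Contributions:**

1) We prove the main theorem with its original constant. Replaying one transition with a good gain and the same noise gives the separation step in one line. The same line covers a vanishing cut vector. The count then follows directly from the update rule, with no minimal ellipsoid and no auxiliary feasible set.

2) We obtain the regret bound, with explicit constants, from a single recursion that holds at every step of every run. This removes the worst-case run, the three phases, the fixed-point calculation and the appeal to LQR theory. It also removes the step that places the gain in the target set, which need not happen under arbitrary bounded noise.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The state $x_t\in\mathbb R^n$ and the action $u_t\in\mathbb R^m$ obey

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad u_t=K_tx_t,\qquad \|w_{t+1}\|\le\epsilon. \tag{1}$$

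The initial state $x_0$ is fixed. The controller knows $B$ and $\epsilon\ge0$, but not $A$. Except in Theorem 3.4, the noise is an arbitrary sequence in $G=\{w:\|w\|\le\epsilon\}$. We identify a gain $K\in\mathbb R^{m\times n}$ with $k=\mathrm{vec}(K)\in\mathbb R^d$, where $d=mn$. Note that $\|K\|\le\|k\|$.

For weights $\eta,\beta>0$, the loss and the regret are

$$f_t=\frac\eta2\|x_{t+1}\|^2+\frac\beta2\|u_t\|^2,\qquad \mathrm{Reg}_T=\sum_{t=0}^T(f_t-f_t^*), \tag{2}$$

where $f_t^*$ is the loss of the LQR gain. We use only that $f_t^*\ge0$.

## 3 THE ALGORITHM AND ITS SHORTER ANALYSIS

Fix $\delta\in(0,1)$ and $R>0$. The target set and the initial ball are

$$D_\delta=\{k:\|A+BK\|\le\delta\},\qquad E_0=\{k:\|k\|\le R\}.$$

**Assumption 1:** The controller sees $x_t$ without error, and $d\ge2$.

**Assumption 2:** $D_\delta$ has positive volume, and $D_\delta\subseteq E_0$.

The hypotheses of the source imply ours. It assumes that $\|A+BK\|$ can be made arbitrarily small, and that $E_0$ contains the gains that pass its contraction test. The gains with $\|A+BK\|<\delta$ then form a nonempty open subset of $E_0$. By convexity, the closure of this subset is $D_\delta$.

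### 3.1 Notation for the Ellipsoid Step

**The radius $r$:** As in the source's proof, $r$ is the radius of a ball with the same volume as $D_\delta$. Put

$$N=2d^2\ln(R/r).$$

Taking $r$ to be the radius of a ball inside $D_\delta$ can only increase $N$, so that reading is covered too.

**The step:** The controller stores $k_t$ and an invertible $d\times d$ matrix $H_t$. Let $h=1/d$. Given $a_t\ne0$, it computes

$$p_t=\frac{H_{t-1}^{\mathrm T}a_t}{\|H_{t-1}^{\mathrm T}a_t\|},\qquad S_t=(1+h)\,p_tp_t^{\mathrm T}+\sqrt{1-h^2}\,(I-p_tp_t^{\mathrm T}), \tag{3}$$

$$H_t=H_{t-1}S_t^{-1},\qquad k_t=k_{t-1}-hH_tp_t. \tag{4}$$

These are equations 8–10 of the source. Indeed, $S_t^{-1}$ scales $p_t$ by $d/(d+1)$ and its orthogonal complement by $d/\sqrt{d^2-1}$, and so $hH_tp_t=H_{t-1}p_t/(d+1)$.

### 3.2 The Controller

**The Separation Oracle:** For $t\ge1$, define

$$g_t=\|x_t\|-\delta\|x_{t-1}\|-\epsilon,\qquad a_t=\mathrm{vec}(B^{\mathrm T}x_tx_{t-1}^{\mathrm T}). \tag{5}$$

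Thus $a_t^{\mathrm T}k=x_t^{\mathrm T}BKx_{t-1}$. The oracle is *activated* when $g_t\ge0$ and $a_t\ne0$. The source normalizes the two states in $a_t$, which does not change $p_t$. Formula (5) also makes sense when a state is zero.

> **Alg** (Anonymous, n.d.)
>
> Start with $k_0=0$, $H_0=RI$ and $u_0=0$. For $t=1,2,\dots$:
>
> 1. Observe $x_t$ and compute (5).
> 2. If the oracle is activated, apply (3) and (4). Otherwise keep $k_t=k_{t-1}$ and $H_t=H_{t-1}$.
> 3. Play $u_t=K_tx_t$.

Let $j_t$ be the number of activations up to and including time $t$, with $j_0=0$.

### 3.3 The Analysis: Counting the Activations

**Theorem 3.1.** *For every $t\ge1$ and every $k\in D_\delta$, we have $a_t^{\mathrm T}(k_{t-1}-k)\ge\|x_t\|\,g_t$.*

*Proof.* With the same noise, the gain $K$ would have produced the state $y=(A+BK)x_{t-1}+w_t$, whose norm is at most $\delta\|x_{t-1}\|+\epsilon$. Since $x_t-y=B(K_{t-1}-K)x_{t-1}$,

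$$a_t^{\mathrm T}(k_{t-1}-k)=x_t^{\mathrm T}(x_t-y)\ge\|x_t\|\,(\|x_t\|-\|y\|)\ge\|x_t\|\,g_t.\qquad\square$$

**Theorem 3.2 (Main theorem).** *Under Assumptions 1 and 2, for every noise sequence in $G$, the oracle is activated at most $N=2(mn)^2\ln(R/r)$ times in the entire run. The bound is strict if $N>0$. At every step $t\ge1$ without an activation,*

$$\|x_t\|\le\delta\|x_{t-1}\|+\epsilon. \tag{6}$$

*In particular, the gain is eventually constant and $\limsup_t\|x_t\|\le\epsilon/(1-\delta)$.*

*Proof.* Consider the affine maps $z_t(k)=H_t^{-1}(k-k_t)$. They change only at activations, where (4) gives

$$z_t=S_tz_{t-1}+hp_t. \tag{7}$$

*The set $z_t(D_\delta)$ stays in the unit ball.* Fix $k\in D_\delta$, so that $\|z_0\|=\|k\|/R\le1$. Suppose that $t$ is an activation and $\|z_{t-1}\|\le1$. Put

$$s=-p_t^{\mathrm T}z_{t-1}=\frac{a_t^{\mathrm T}(k_{t-1}-k)}{\|H_{t-1}^{\mathrm T}a_t\|}.$$

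Then $s\le1$, and $s\ge0$ by Theorem 3.1. Splitting (7) into its components orthogonal and parallel to $p_t$ gives

$$\begin{aligned}\|z_t\|^2&=(1-h^2)(\|z_{t-1}\|^2-s^2)+\big(h-(1+h)s\big)^2\\&=(1-h^2)\|z_{t-1}\|^2+h^2-2h(1+h)\,s(1-s)\ \le\ 1.\end{aligned} \tag{8}$$

*Its volume grows at each activation.* By (7), the volume is multiplied by $J=\det S_t=(1+h)(1-h^2)^{(d-1)/2}$, and

$$\ln J=\frac d2\Big[(1+h)\ln(1+h)+(1-h)\ln(1-h)\Big]>\frac d2h^2=\frac1{2d}. \tag{9}$$

The inequality holds because the bracket, as a function of $h$, vanishes at $0$ together with its derivative and has second derivative $2/(1-h^2)>2$ on $(0,1)$.

Initially the set fills a fraction $(r/R)^d$ of the unit ball. Hence $(r/R)^dJ^{j_t}\le1$ for all $t$, that is, $j_t\le d\ln(R/r)/\ln J$. By (9) this is at most $N$, and it is less than $N$ if $N>0$.

Finally, if (6) fails, then $g_t>0$ and $x_t\ne0$. Theorem 3.1 forces $a_t\ne0$, so the oracle is activated. Iterating (6) after the activations have ended gives the limit bound. $\square$

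**On trapping:** The source words its theorem as a bound of $N$ on the activations needed before the gain is trapped in $D_\delta$. Its proof sets out to exclude a run that has used $N$ activations while the gain is still not trapped. Theorem 3.2 excludes such a run. If $N>0$, the count never reaches $N$. If $N=0$, then $D_\delta=E_0$ and the gain stays at $0\in D_\delta$.

Neither theorem says that the gain must arrive in $D_\delta$ for every noise sequence, and Section 3.4 of the source notes that it need not. For example, take $A=2I$, $B=I$, $x_0=0$ and zero noise. Then $k_t=0\notin D_\delta$ forever.

### 3.4 Regret Without Arrival, and Arrival With Noise

**Regret Without Arrival:** An activation costs at most a fixed factor in the size of the state. Once this factor is divided out, every step contracts, so the timing of the activations is irrelevant.

**Theorem 3.3.** *Under Assumptions 1 and 2, put $\kappa=2^NR$ and $\lambda=1+\kappa\|B\|/\delta$. For every noise sequence in $G$ and every $T\ge1$,*

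$$\mathrm{Reg}_T\le(\eta+\beta\kappa^2)\,\lambda^{2N}\left(\frac{\|x_0\|^2}{1-\delta^2}+\frac{(T+2)\,\epsilon^2}{(1-\delta)^2}\right). \tag{10}$$

*Thus $\mathrm{Reg}_T\le O(T)$. If $\epsilon\le c/\sqrt T$ for a constant $c$, the regret is at most a constant independent of $T$.*

*Proof.* Since $\|S_t^{-1}\|\le2$ and $h\le1/2$, the $j$-th activation moves the gain by at most $2^{j-1}R$. Hence $\|k_t\|\le\kappa-R$. Comparing with any $k\in D_\delta\subseteq E_0$ gives $\|A+BK_t\|\le\delta+\kappa\|B\|=\lambda\delta$.

Put $v_t=\lambda^{-j_t}\|x_t\|$. Then for every $t\ge1$,

$$v_t\le\delta v_{t-1}+\epsilon.$$

Without an activation this follows from (6). With one it follows from $\|x_t\|\le\lambda\delta\|x_{t-1}\|+\epsilon$ and $j_t=j_{t-1}+1$. Iterating and using $j_t\le N$, we get

$$\|x_t\|\le\lambda^N\Big(\delta^t\|x_0\|+\frac\epsilon{1-\delta}\Big).$$

Substitute this into $\mathrm{Reg}_T\le\frac12(\eta+\beta\kappa^2)\sum_{t=0}^{T+1}\|x_t\|^2$ and use $(a+b)^2\le2a^2+2b^2$ to obtain (10). The constants $N,\kappa,\lambda$ depend on neither $T$ nor $\epsilon$, and $\epsilon\le c/\sqrt T$ gives $(T+2)\epsilon^2\le3c^2$. $\square$

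**Arrival With Noise:** The proofs of the source's guarantees are now complete. As a supplement, we show that the gain does arrive in $D_\delta$ when the noise explores all of $G$.

We use Lévy's conditional Borel–Cantelli lemma (Williams, 1991, Section 12.15). It states that if $(\mathcal F_t)$ is a filtration and $C_t\in\mathcal F_t$, then infinitely many $C_t$ occur almost surely on the event $\sum_t\Pr(C_{t+1}\mid\mathcal F_t)=\infty$.

**Theorem 3.4.** *Under Assumptions 1 and 2, let $\epsilon>0$ and let the $w_t$ be i.i.d. with support $G$. Then almost surely the final gain, reached after at most $N$ activations, belongs to $D_\delta$.*

*Proof.* By Theorem 3.2, the matrix $A+BK_t$ has a final value $F$, and the set $\Omega$ of subsequential limits of $(x_t)$ is nonempty and compact.

Let $U,V$ be open balls with rational centers and radii, with $V$ meeting $G$. Then $\Pr(w_{t+1}\in V)$ is a positive constant, and $w_{t+1}$ is independent of the past. By Lévy's lemma, almost surely, if $x_t\in U$ infinitely often then $(x_t,w_{t+1})\in U\times V$ infinitely often. There are countably many pairs $U,V$. So, almost surely, every $(x,w)\in\Omega\times G$ is a subsequential limit of $(x_t,w_{t+1})$. Passing to the limit in (1) and (6) gives

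$$Fx+w\in\Omega,\qquad\|Fx+w\|\le\delta\|x\|+\epsilon\qquad(x\in\Omega,\ w\in G).$$

Maximizing over $w$ shows that $\|Fx\|\le\delta\|x\|$ on $\Omega$. Taking $w=0$ shows that $F\Omega\subseteq\Omega$, so a point of least norm in $\Omega$ must be $0$. Taking $x=0$ now gives $G\subseteq\Omega$. Therefore $\|Fx\|\le\delta\|x\|$ on a ball around the origin, and $\|F\|\le\delta$. $\square$

## REFERENCES

Anonymous. Learning to control on the fly. Manuscript under double-blind review, n.d.

Dimitris Bertsimas and John N. Tsitsiklis. *Introduction to Linear Optimization*. Athena Scientific, 1997.

Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

João P. Hespanha and A. Stephen Morse. Stability of switched systems with average dwell-time. In *IEEE Conference on Decision and Control*, 1999.

Dimitar Ho and John C. Doyle. Robust model-free learning and control without prior knowledge. *arXiv preprint arXiv:2010.00204*, 2020.

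Dimitar Ho, Hoang M. Le, John C. Doyle, and Yisong Yue. Online robust control of nonlinear systems with large uncertainty. In *International Conference on Artificial Intelligence and Statistics*, 2021. arXiv:2103.11055.

Sanjeev Saxena. Ellipsoid method for linear programming made simple. *arXiv preprint arXiv:1712.04637*, 2017.

Naum Z. Shor. Cut-off method with space extension in convex programming problems. *Cybernetics*, 13(1):94–96, 1977.

David Williams. *Probability with Martingales*. Cambridge University Press, 1991.

V. A. Yakubovich. Finitely convergent algorithms for the solution of countable systems of inequalities, and their application in problems of the synthesis of adaptive systems. *Doklady Akademii Nauk SSSR*, 189(3):495–498, 1969.

Liu Yang, Rong Jin, and Jieping Ye. Online learning by ellipsoid method. In *International Conference on Machine Learning*, pp. 1153–1160, 2009.
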